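# Extracting Decision Trees under Mixture Distributions: The Price of $K$ Components

Claude

*Autonomous unpublished manuscript*

A blackbox classifier can be interpreted by fitting a mixture of $K$ product distributions to its inputs, sampling from the mixture, and growing a decision tree on the blackbox's labels. More components fit the data better. We ask what they cost in the size of the tree, if the tree must come within $\epsilon$ of the best tree with $s$ leaves. With four Gaussian components, the usual Gini rule can already stay at chance for arbitrarily many leaves. We propose a rule that also uses the identity of the sampled component. For every blackbox and every mixture, it attains the goal with $C_{s,\epsilon}K^{O(\log s/\epsilon^2)}$ leaves, regardless of the dimension. For monotone blackboxes, $(sK)^{O(\log s/\epsilon^2)}$ leaves suffice. We then prove that $K^{\Omega(\log s)}$ leaves are necessary. This holds unconditionally for rules that score one feature at a time, and for all comparably fast algorithms if sparse noisy parity is hard.

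*Key words:* interpretability, model extraction, decision trees, mixture models, active learning

## 1. Introduction

Experts who need to audit a complex model often inspect a decision tree that imitates it. Bastani, Bastani and Kim (henceforth BBK) build such a tree from a mixture of $K$ axis-aligned Gaussians. The mixture is easy to condition on any node of the tree, so every node can be given fresh data. They prove that, as the number of samples grows, their tree converges to the *exact* greedy tree, which uses population Gini gains.

In that analysis, $K$ plays no role once the mixture has been fitted. Yet $K$ may affect whether the tree is any good. When $K=1$, the features are independent, and greedy methods are known to compete with the best small tree in several settings. When $K$ is unrestricted, the mixture can approximate any distribution, and no such guarantee is expected. We therefore ask: **how many leaves does an efficient extraction algorithm need, as a function of $K$, to match the best tree with $s$ leaves?**

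Applying the existing theory to each component suggests an answer exponential in $K$, since a split that helps one component may do nothing for the others. We show that the answer is $K^{\Theta(\log s)}$ at constant accuracy, up to a factor independent of $K$. The algorithm uses information that the sampler of BBK already computes, namely which component each point came from.

### 1.1. Contributions

**Algorithm.** We replace the Gini impurity by a sum of two terms. One measures the variability of the blackbox within components, and the other measures uncertainty about the component. Some change is needed: the exact Gini tree can fail on a monotone blackbox with seven leaves when $K=4$ (Theorem 1).

**Upper bound.** Our tree competes with every tree with $s$ leaves, for any blackbox (Theorem 2). We assume nothing about the separation or weights of the components, the shape of the competing tree, or gaps between gains. The bound depends on $K$ only through the mutual information between the input and its component.

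**Lower bounds.** At constant accuracy, the exponent of $K$ is optimal up to a constant factor, even for monotone blackboxes with binary features (Theorem 3).

### 1.2. Related Work

**Tree extraction.** Growing a tree from blackbox queries goes back to Craven and Shavlik (1995). We use the sampler of BBK. Their guarantee compares the output with the exact greedy tree, whereas ours compares it with the best tree.

**Independent features.** The closest result is due to Blanc, Lange and Tan (2020). For monotone functions and product distributions, they show that impurity-based trees of size $s^{\tilde O(\log s/\epsilon^2)}$ compete with balanced trees of size $s$. They leave non-product distributions as a future direction. For arbitrary functions on the uniform cube, Blanc, Gupta, Lange and Tan (2020) use noise sensitivity as an impurity, an idea we adopt. Also on the uniform cube, Blanc, Lange, Qiao and Tan (2021) find a near-optimal tree with only $s$ leaves, in time $\tilde O(d^2)(s/\epsilon)^{O(\log(\log s/\epsilon))}$ in dimension $d$. We use their smoothing argument, and Theorem 3 shows that their result is unlikely to extend to mixtures. Soltani Moakhar et al. (2026) treat product distributions when the blackbox is itself a tree. These works, like ours, build on the inequality of O'Donnell et al. (2005).

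**Dependent features.** Ehrenfeucht and Haussler (1989) handle any distribution when the blackbox is a tree, with time and size $d^{O(\log s)}$. The lifting theorems of Blanc et al. (2023, 2025) require components supported on disjoint subcubes, and take time $d^{O(\text{codimension})}$. Blais et al. (2010) learn under mixtures of products but output polynomials. We know of no earlier dimension-free size guarantee, in time a fixed polynomial in $d$, for overlapping components.

**Techniques.** Dividing the gain by the entropy of the split is due to Quinlan (1986). Conditioning until correlations are small, with entropy as a potential, is a known device (Raghavendra and Tan 2012, Austin 2020). Our Lemma 2 rests on the Hellinger inequality of Jayram (2009), which Braverman et al. (2016) used in a similar way for distributed estimation. Koch et al. (2024) connect tree learning to decoding problems.

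## 2. Problem Formulation

We have query access to a measurable blackbox $f:\mathbb R^d\to\{0,1\}$. It is *monotone* if, for each feature, it is either nondecreasing or nonincreasing in that feature.

**Definition 1.** A *$K$-mixture* $\mathcal P$ draws a component $Z\in[K]$ and then draws $X$ from a product distribution $\mathcal P_Z$. Each feature is either *binary*, or *continuous* (atomless under every component).

The mixture is known, and we can evaluate its one-dimensional distribution functions and quantiles. Each node of a decision tree corresponds to a *box*, a product of intervals. Conditioning a $K$-mixture on a box gives another $K$-mixture.

**Definition 2.** The *error* of a tree $T$ is $\mathrm{err}(T)=\Pr_{X\sim\mathcal P}[T(X)\ne f(X)]$. We write $\mathrm{opt}_s$ for its infimum over axis-aligned trees with at most $s$ leaves.

Throughout, $s\ge3$, $\epsilon\in(0,\frac12]$ and $D=\ln s$. Entropy $H$ and mutual information $I$ are in nats, $h$ is the binary entropy, and $C$ denotes absolute constants. We let $J$ be any known upper bound on $I(X;Z)$. One can always take $J=\ln K$.

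## 3. Decision Tree Extraction

**Candidate splits.** Let $M$ be the least power of two with $M\ge s/\epsilon$. At a box $B$, divide each continuous feature into $M$ intervals, called *cells*, of equal probability under $\mathcal P\mid B$. A *candidate* $\pi$ groups the cells of one feature into two or more intervals. A binary feature gives a candidate if both of its values have conditional probability at least $1/M$. We also write $\pi$ for the random part containing $X$, so that $H(\pi)\ge h(1/M)\ge 1/M$. A multiway split can be written as binary splits without adding leaves.

**Impurity.** We use two parameters, $\delta$ and $b$.

- In the *monotone setting*, $f$ is known to be monotone, and $\delta=b=1$.
- In the *general setting*, $\delta=\epsilon/D$. We take $b=1$ if all features are binary, and $b=\ln M$ otherwise.

Draw $(Z,X)$ conditionally on $B$. Obtain $X'$ by redrawing each feature, independently with probability $\delta$, from the *same component* conditioned on $B$. Define
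$$V(B)=\tfrac12\Pr[f(X)\ne f(X')],\qquad \Phi(B)=\frac{bD^2}{\delta}\,V(B)+D\cdot H(Z\mid X\in B).$$
When $\delta=1$, the quantity $2V(B)$ is the average Gini impurity within components. The *gain* of a candidate and the *best ratio* at $B$ are
$$G(\pi)=\Phi(B)-\sum_{B'\in\pi}\mathcal P(B'\mid B)\,\Phi(B'),\qquad \rho(B)=\max_\pi\frac{G(\pi)}{H(\pi)}.$$
We set $\rho(B)=0$ if there is no candidate. Gains are nonnegative by Eq. (3) in the appendix.

**Growing the tree.** Let
$$L=\frac{bD^2/\delta+DJ}{\epsilon^2},\qquad \tau=e^{-2L}\epsilon^{\ln M}.$$

**Algorithm 1** Component-Aware Extraction

```
Start with a single leaf
while some leaf N has a candidate and P(N) ≥ τ do
    Estimate Φ on N and on each part of each candidate
    Split N by the candidate with the largest estimated G(π)/H(π)
end while
Label each leaf by the majority of f on fresh samples from that leaf
```

**Estimating the gain.** The term $H(Z\mid X\in B)$ comes directly from the conditional component weights. At each node we estimate $V$ on at most $dM^2+1$ boxes, each to accuracy $\delta\epsilon^2/(8MbD^2)$. Every ratio is then accurate to $\epsilon^2/4$.

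For fixed $\lambda$, the quantity $G(\pi)-\lambda H(\pi)$ is a constant plus a sum over the intervals of $\pi$, so dynamic programming maximizes it. Bisection on $\lambda$ then maximizes the estimated ratio to within $\epsilon^2/2$.

Every leaf has mass at least $\tau/M$, so there are at most $M/\tau$ leaves. By Hoeffding's inequality and a union bound, using
$$d\cdot\mathrm{poly}(s,1/\epsilon)\cdot\big(1+J+\ln(d/\beta)\big)$$
queries per node ensures the following with probability $1-\beta$. Every leaf label has conditional error within $\epsilon$ of the best label, and the split $\pi_N$ chosen at each internal node $N$ satisfies
$$r(N):=G(\pi_N)/H(\pi_N)\ge\rho(N)-\epsilon^2.\tag{1}$$
The time per node is polynomial in $K$ and the number of queries.

## 4. Theoretical Guarantees

### 4.1. The Exact Gini Tree

Consider the monotone blackbox
$$f_0(x)=\mathbb I\big[(x_1>0\wedge x_2>0)\vee(x_3>0\wedge x_4>0)\big],$$
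which is a tree with seven leaves.

**Theorem 1 (Gini Gain).** *For every $k\ge1$ and $\epsilon\in(0,\frac15]$, there is a mixture of four Gaussians on $\mathbb R^5$, with identity covariance and means of norm $O(\sqrt{\log(k/\epsilon)})$, with the following property. Every tree with at most $k$ leaves whose splits maximize the exact Gini gain for $f_0$ has error at least $\frac12-\epsilon$.*

The proof is in Appendix A. The tree keeps splitting on $x_5$, which $f_0$ ignores.

### 4.2. Main Result

**Theorem 2 (Upper Bound).** *For every $K$-mixture, with probability at least $1-\beta$, Algorithm 1 returns a tree with error at most $\mathrm{opt}_s+C\epsilon$ and at most*
$$\exp\Big(O\Big(\Psi+\frac{J\ln s}{\epsilon^2}\Big)\Big)$$
*leaves, where*
$$\Psi=\begin{cases}(\ln s)^2/\epsilon^2&\text{for monotone } f,\\ (\ln s)^3/\epsilon^3&\text{for any } f \text{ with binary features},\\ (\ln s)^3\ln(s/\epsilon)/\epsilon^3&\text{for any } f \text{ with general features.}\end{cases}$$

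Taking $J=\ln K$ and rescaling $\epsilon$ gives the bounds in the abstract. For monotone blackboxes and $K\le\mathrm{poly}(s)$, the size is $s^{O(\log s/\epsilon^2)}$. This is the bound that Blanc, Lange and Tan (2020) prove for the uniform cube.

**Remark 1.** Suppose the components are Gaussians with means $\mu_z$ and a common diagonal covariance $\Sigma$. Since Gaussians maximize entropy for a given covariance, we may take $J=\frac12\ln\det(\mathrm{Id}+\Sigma^{-1}\mathrm{Cov}(\mu_Z))$. The bound then does not involve $K$.

### 4.3. Proof Overview of Theorem 2

Our main lemma says that where no split has a good ratio, no small tree does much better than a constant.

**Lemma 1.** *For every box $B$ of positive mass and every tree $T$ with at most $s$ leaves,*
$$\min_{y\in\{0,1\}}\Pr[f\ne y\mid B]\le\Pr[f\ne T\mid B]+C\big(\epsilon+\sqrt{\rho(B)}\big).$$

Within one component, the inequality of O'Donnell et al. (2005) bounds the covariance of $f$ and $T$ by the influence of the features that $T$ reads. The difficulty is that $T$ may read different features under different components. Each feature could then matter to only one component in $K$.

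The entropy term rules this out. If no single split reveals much about $Z$, then the leaf of $T$ has nearly the same distribution under most components. Hence $T$ reads nearly the same features under each of them, and influences can be averaged over components without losing a factor of $K$. The proof is in Appendix B.

### 4.4. Proof of Theorem 2

The size bound follows from $\ln(M/\tau)=2L+\ln M\cdot\ln(e/\epsilon)=O(L)$.

For the error, fix an output whose splits satisfy (1) and whose labels are within $\epsilon$ of optimal. Gains telescope, and the leaf is a function of $X$, so
$$\sum_{N\text{ internal}}\mathcal P(N)\,G(\pi_N)\le \frac{bD^2}{\delta}+D\cdot I(X;Z)\le\epsilon^2L.\tag{2}$$

**Stopping at a random node.** Let $N_0,N_1,\dots$ be the path of $X\sim\mathcal P$. Put $c_t=H(\pi_{N_t})$ and $S_t=c_0+\dots+c_{t-1}$. Draw $U$ uniformly from $[0,L]$. Let $N^*$ be the first $N_t$ that is a leaf or has $S_{t+1}>U$.

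The value $S_{t+1}$ is determined by $N_t$. Thus, for fixed $U$, the possible values of $N^*$ form a partition that the leaves refine. Refining a partition cannot increase the error of its best labeling. So the error of the output is at most $\epsilon+\mathbb E\min_y\Pr[f\ne y\mid N^*]$.

**Light leaves.** Let $\mathcal L$ be the event that $N^*$ is a leaf of mass below $\tau$. Put $u_t=\ln(1/\mathcal P(N_t))$. The increment $u_{t+1}-u_t$ lies in $[0,\ln M]$ and has conditional mean $c_t$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp((u_t-2S_t)/\ln M)$ is a supermartingale starting at 1. On $\mathcal L$, the leaf has $S_t\le L$ and $u_t>\ln(1/\tau)$, so the final value exceeds $1/\epsilon$. Therefore $\Pr[\mathcal L]\le\epsilon$.

**Other nodes.** Given $X$, we stop at an internal node $N_t$ with probability at most $c_t/L$. By (2),
$$\mathbb E\big[r(N^*)\,\mathbb I[N^*\text{ is internal}]\big]\le\frac1L\,\mathbb E\sum_t r(N_t)c_t\le\epsilon^2.$$
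A leaf of mass at least $\tau$ has no candidate, so it has $\rho=0$. With (1), this gives $\mathbb E[\rho(N^*)\mathbb I[\mathcal L^c]]\le2\epsilon^2$.

Now let $T$ be any tree with at most $s$ leaves. Apply Lemma 1 at $N^*$ outside $\mathcal L$, and use Jensen's inequality. The error of the output is at most $\mathrm{err}(T)+C\epsilon$. □

## 5. Lower Bounds

A mixture of $K$ point masses can be fitted exactly with $K$ leaves. We show that overlapping components cost much more. All features in this section are binary.

**Definition 3.** A splitting rule is *featurewise* if it splits on an unfixed feature of highest score, breaking ties by index. The score of feature $i$ may be any function of $i$, of $f$, and of the joint law at the node of $Z$, $X_i$ and the features on which $f$ depends. The order of growth, the stopping rule and the labels are arbitrary.

With exact gains, this covers Gini, entropy and influence rules, as well as Algorithm 1. For general algorithms we use the conjectured hardness of sparse noisy parity. Known algorithms for this problem take time $m^{\Omega(r)}$ in the notation below (see Valiant 2015).

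**Assumption 1.** For every $c$ there is an $r$ such that no randomized $O(m^c)$-time algorithm distinguishes the following two cases with advantage $\frac13$ for all large $m$. The input consists of $m$ independent labeled uniform points of $\{\pm1\}^m$. Either the labels are uniform and independent of the points, or each label is the product of the same $r$ hidden coordinates, flipped independently with probability $\frac1{20}$.

**Theorem 3 (Lower Bounds).**

*(a) Fix a featurewise rule and a sufficiently large $s$. For all large $K$, there are a $K$-mixture and a monotone $f$ with $\mathrm{opt}_s\le0.02$ such that every tree with at most $K^{(\ln s)/300}$ leaves grown by the rule has error at least $0.49$.*

*(b) Under Assumption 1, for every $c\ge1$ there is an $\alpha>0$ such that the following is impossible for every function $F$. An algorithm runs in time $F(s)d^cK^{F(s)}$ and, for every monotone $f$, returns with probability at least $\frac23$ a tree with at most $F(s)K^{\alpha\ln s}$ leaves and error at most $\mathrm{opt}_s+0.1$.*

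The proof is in Appendix C. For fixed $\epsilon$, the running time of Algorithm 1 has the form allowed in part (b).

## 6. Discussion

**Reading an extracted tree.** Under a mixture, a split can be useful because it identifies a subpopulation, even if the blackbox never uses that feature. In the instances of Theorem 3, the small accurate tree uses only such features. A split is therefore evidence about the input distribution as well as about the blackbox.

**Limitations.** Error is measured under the fitted mixture. Our bounds are worst-case, far exceed the size of a readable tree, and have not been tested empirically. The lower bounds use binary features and constant accuracy. We do not claim that $\Psi$ or the dependence on $\epsilon$ is optimal.

## 7. Conclusion

The Gini rule has no size guarantee in terms of $s$, $K$ and $\epsilon$ once $K\ge4$. Using the component label gives a guarantee for every blackbox, and its dependence on $K$ has the optimal form $K^{\Theta(\log s)}$. Two questions remain open: whether the lower bounds hold for purely Gaussian components, and whether the Gini rule is safe for monotone blackboxes with two or three components.

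## References

T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.

H. Bastani, O. Bastani, and C. Kim. Interpreting predictive models for human-in-the-loop analytics. Working paper.

E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.

G. Blanc, N. Gupta, J. Lange, and L.-Y. Tan. Universal guarantees for decision tree induction via a higher-order splitting criterion. In *NeurIPS*, 2020.

G. Blanc, J. Lange, A. Malik, and L.-Y. Tan. Lifting uniform learners via distributional decomposition. In *STOC*, 2023.

G. Blanc, J. Lange, M. Qiao, and L.-Y. Tan. Properly learning decision trees in almost polynomial time. In *FOCS*, 2021.

G. Blanc, J. Lange, C. Strassle, and L.-Y. Tan. A distributional-lifting theorem for PAC learning. In *COLT*, 2025.

G. Blanc, J. Lange, and L.-Y. Tan. Provable guarantees for decision tree induction: the agnostic setting. In *ICML*, 2020.

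M. Braverman, A. Garg, T. Ma, H. Nguyen, and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

M. Craven and J. Shavlik. Extracting tree-structured representations of trained networks. In *NIPS*, 1995.

A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 1989.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

C. Koch, C. Strassle, and L.-Y. Tan. Fast decision tree learning solves hard coding-theoretic problems. In *FOCS*, 2024.

R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005.

J. R. Quinlan. Induction of decision trees. *Machine Learning*, 1986.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

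A. Soltani Moakhar, F. Ghahremani, K. Banihashem, and M. Hajiaghayi. Decision tree learning on product spaces. In *ICML*, 2026.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

# Appendix

## A. Proof of Theorem 1

Let $w=\epsilon/(2k)\le0.1$ and $a=\sqrt{8\ln(10/w)}$. Take equal weights and the means
$$(a,a,-a,-a,w),\quad(-a,-a,a,a,w),\quad(a,-a,a,-a,-w),\quad(-a,a,-a,a,-w).$$
The first four coordinates form the classical witness that $f_0$ is not a linear threshold function. Let $S=\mathbb I[Z\le2]$. Given $(Z,X_5)$, we have $f_0=S$ except with probability at most $\theta:=4e^{-a^2/2}=w^4/2500$.

Consider a node $\{x_5\in I\}$ of mass at least $w$. We claim that its best split is on $x_5$.

**Splits on $x_i$ for $i\le4$.** The feature $X_i$ is independent of $(S,X_5)$. So the Gini gain of such a split $\pi$ is
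$$2\,\mathrm{Var}(\mathbb E[f_0\mid\pi])=2\,\mathrm{Var}(\mathbb E[f_0-S\mid\pi])\le2\theta.$$

**The median split on $x_5$.** Let $q_1<q_2<q_3$ be the quartiles of $X_5$ in the node. The density of $X_5$ is at most $\frac12$, so $q_3-q_1\ge w$. The Gaussian tail bound gives $|q_1|,|q_3|\le w+\sqrt{2\ln(4/w)}\le1/w$.

The posterior $p(x)=\Pr[S=1\mid X_5=x]=(1+e^{-2wx})^{-1}$ is increasing, with $p'\ge w/5$ on $[-1/w,1/w]$. The means of $S$ on the two sides of $q_2$ therefore differ by at least $(p(q_3)-p(q_1))/2\ge w^2/10$. The means of $f_0$ differ by at least $w^2/10-2\theta\ge w^2/20$. The gain is thus at least $w^4/800>2\theta$, which proves the claim.

By the claim, the line splits into at most $k$ intervals of $x_5$, each of which is a leaf or has mass below $w$. So the tree agrees with a function of $x_5$ outside a set of mass $kw=\epsilon/2$. Any function of $x_5$ differs from $S$ with probability at least $\Pr[\mathcal N(0,1)>w]\ge\frac12-\frac w2$. The error is at least $\frac12-\frac w2-\theta-\frac\epsilon2\ge\frac12-\epsilon$. □

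## B. Proofs for Theorem 2

### B.1. Proof of Main Lemma

We condition on $B$ throughout and write $\rho=\rho(B)$. We may assume $\rho\le1$. Let $\mathbb E_z$ denote the average over components, with their conditional weights. Let $\mathcal Q$ be the product of the marginals $\mathcal Q_i$ of the mixture.

**Rounding the tree.** Let $Y_i$ be the cell of $X_i$ for a continuous feature, and $Y_i=X_i$ for a binary one. Move each continuous threshold of $T$ to an endpoint of its cell. Replace each split on a binary feature that is not a candidate by its more likely branch. This changes $T$ with probability at most $s/M\le\epsilon$. Now $T$ is a function of $Y$, and we delete any split that has an empty child.

With $p=\mathbb Ef$, we have $\mathrm{err}(T)=p(1-\mathbb ET)+(1-p)\mathbb ET-2\,\mathrm{Cov}(f,T)$. This is at least $\min(p,1-p)-2\,\mathrm{Cov}(f,T)$. So it suffices to show that the rounded tree satisfies
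$$\mathrm{Cov}(f,T)\le\epsilon+C\sqrt\rho.$$

**The two parts of the gain.** Let $\pi$ be a candidate on feature $i$. Let $R$ contain each feature other than $i$ independently with probability $1-\delta$. Under $\mathcal P_z$, define
$$\Gamma_z(\pi)=\mathbb E\big(\mathbb E[f\mid R,X_R,\pi]-\mathbb E[f\mid R,X_R]\big)^2\le1.$$
The quantity $V$ is the expected variance of $f$ given $Z$ and the features that are not redrawn. Revealing $\pi$ lowers this variance only when feature $i$ is redrawn, which has probability $\delta$. Hence
$$G(\pi)=bD^2\,\mathbb E_z\Gamma_z(\pi)+D\cdot I(\pi;Z).\tag{3}$$

For distributions $\mu,\nu$ on a finite set, let $\mathrm{hel}(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. This is at most the Kullback–Leibler divergence. For any $W$ with values in $[0,1]$,
$$|\mathbb E_\mu W-\mathbb E_\nu W|\le\sqrt{\mathrm{hel}(\mu,\nu)},\qquad\mathbb E_\mu W\le2\,\mathbb E_\nu W+2\,\mathrm{hel}(\mu,\nu).\tag{4}$$
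The first is the usual bound on total variation. The second follows from $\mu\le2\nu+2(\sqrt\mu-\sqrt\nu)^2$.

Let $\eta_z(\pi)$ be the value of $\mathrm{hel}$ between the laws of $\pi$ under $\mathcal P_z$ and $\mathcal Q$. By (3), every candidate satisfies
$$\mathbb E_z\Gamma_z(\pi)\le\frac{\rho H(\pi)}{bD^2},\qquad\mathbb E_z\eta_z(\pi)\le\frac{\rho H(\pi)}{D}.\tag{5}$$
Let $\kappa_z$ be the value of $\mathrm{hel}$ between the laws of the leaf $\ell$ of $T$ under $\mathcal P_z$ and $\mathcal Q$.

**Lemma 2.** $\mathbb E_z\kappa_z\le4\rho$.

**Smoothing.** Under $\mathcal P_z$, let $g_z(Y)=\mathbb E[f(X)\mid Y]$ in the monotone setting, and $g_z(Y)=\mathbb E[f(X')\mid Y]$ in the general setting. We claim that
$$\mathrm{Cov}_{\mathcal P_z}(f,T)\le\mathrm{Cov}_{\mathcal P_z}(g_z,T)+\epsilon.\tag{6}$$
In the monotone setting the two covariances are equal. In the general setting, $(X,X')$ is exchangeable, so they differ by at most $\Pr[T(X)\ne T(X')]$. Given that $X$ lies in the leaf $\ell=\prod_iI_i$, the point $X'$ leaves it with probability at most
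$$\delta\sum_i\big(1-\mathcal P_z(Y_i\in I_i)\big)\le\delta\ln\frac1{\mathcal P_z(\ell)}.$$
The average of this bound is at most $\delta\ln s=\epsilon$, which proves (6).

**Probes.** A deep tree can test many features, provided most of its thresholds lie far out in the tails. To charge less for such tests, we generate $Y$ from independent variables called *probes*. Each probe $e$ has a mass $q_e\le\frac12$.

A binary feature is its own probe. Its mass is the $\mathcal Q$-probability of its rarer value.

For a continuous feature $i$ and $1\le j\le j_{\max}=\log_2M$, let $A_j$ consist of the lowest $M2^{-j}$ and the highest $M2^{-j}$ cells. Thus $A_1$ is everything, and we put $A_{j_{\max}+1}=\emptyset$. The probe $(i,j)$ has mass $2^{-j}$. Under component $z$, it draws a cell from $\mathcal P_z$ conditioned on the complement of $A_{j+1}$. It reports the cell if the cell lies in $A_j$, and reports $*$ otherwise. (If the conditioning event is null, the probe never matters.)

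Let $Y_i$ be the report of the largest $j$ that does not report $*$. Then $Y_i$ has the correct law under $\mathcal P_z$. Suppose a threshold on feature $i$ has $\mathcal Q_i$-mass in $(2^{-j-1},2^{-j}]$ on its smaller side. It can be evaluated from the probes $(i,j),\dots,(i,j_{\max})$, and we say that it *needs* them. A split on a binary feature needs that feature's probe.

Let $\mathcal E(v)$ be the set of probes needed by the proper ancestors of a node $v$. This set does not depend on $z$. Let $\mathrm{Inf}_z(e)$ be the expected absolute change in $g_z$ when probe $e$ is redrawn.

**Lemma 3.** $\mathbb E_{\mathcal Q}\sum_{e\in\mathcal E(\ell)}h(q_e)\le CD$.

**Lemma 4.** *Every probe $e$ needed by $T$ satisfies $\mathbb E_z\mathrm{Inf}_z(e)\le C\,h(q_e)\sqrt\rho/D$.*

**Combining the bounds.** We use the following result (O'Donnell et al. 2005, §3.3, Eq. (6)). On a finite product probability space, let a decision tree compute a function $T'$ with values in $[-1,1]$, and let $g$ be real-valued. Then
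$$\mathrm{Cov}(g,T')\le\sum_e\Pr[\text{the tree reads coordinate } e]\cdot\mathbb E\big|g-g^{(e)}\big|,$$
where $g^{(e)}$ is the value of $g$ after coordinate $e$ is redrawn.

Let $W_z(v)=\sum_{e\in\mathcal E(v)}\mathrm{Inf}_z(e)$, which is nondecreasing along paths and equal on siblings. Form $T_z$ from $T$ by stopping, with label 0, at the first node whose children have $W_z>1$. Then $T_z$ differs from $T$ only where $W_z(\ell)>1$. The probes read by $T_z$ have total influence at most $\min(1,W_z(\ell))$. Applying the inequality above to $T_z$, and then (4), gives
$$\mathrm{Cov}_{\mathcal P_z}(g_z,T)\le2\,\mathbb E_{\mathcal P_z}\min(1,W_z(\ell))\le4\,\mathbb E_{\mathcal Q}W_z(\ell)+4\kappa_z.$$

The law $\mathcal Q$ does not depend on $z$, so we can exchange $\mathbb E_z$ and $\mathbb E_{\mathcal Q}$. Lemmas 3 and 4 give $\mathbb E_z\mathbb E_{\mathcal Q}W_z(\ell)\le C\sqrt\rho$. With Lemma 2 and (6), we get $\mathbb E_z\mathrm{Cov}_{\mathcal P_z}(f,T)\le\epsilon+C\sqrt\rho$.

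It remains to bound the covariance between components. By (4) and Lemma 2, it is
$$\mathbb E_z\big[(\mathbb E_{\mathcal P_z}f-\mathbb Ef)(\mathbb E_{\mathcal P_z}T-\mathbb E_{\mathcal Q}T)\big]\le\mathbb E_z\sqrt{\kappa_z}\le2\sqrt\rho.$$
The law of total covariance completes the proof. □

### B.2. Technical Lemmas

Given a grid point $y$, vary $y_i$ while holding the other coordinates fixed. The leaves of $T$ cut this line into intervals. Call this partition $\pi_i(y)$. It is either trivial or a candidate, and in both cases it satisfies the Hellinger bound in (5). The part containing $y_i$ is the side $I_i$ of the leaf of $y$. Therefore
$$\sum_i\mathbb E_{y\sim\mathcal Q}H(\pi_i(y))=\mathbb E_{\mathcal Q}\sum_i\ln\frac1{\mathcal Q_i(I_i)}=\mathbb E_{\mathcal Q}\ln\frac1{\mathcal Q(\ell)}\le D.\tag{7}$$

**Proof of Lemma 2.** We first reproduce the argument of Jayram (2009). For $S\subseteq[d]$, draw the features in $S$ from $\mathcal P_z$ and the rest from $\mathcal Q$. Let $\psi_S$ be the unit vector of square roots of the resulting leaf probabilities. Put $\omega(S)=\|\psi_S-\psi_\emptyset\|^2$.

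Leaves are boxes. So for disjoint $S,S'$ we have $\psi_S\psi_{S'}=\psi_\emptyset\psi_{S\cup S'}$ entrywise, and hence $\|\psi_S-\psi_{S'}\|^2=\omega(S\cup S')$. For disjoint sets $S_1,\dots,S_n$, it follows that
$$\sum_{a<a'}\omega(S_a\cup S_{a'})=\sum_{a<a'}\|\psi_{S_a}-\psi_{S_{a'}}\|^2\le n\sum_a\omega(S_a).$$
For even $n$, a random perfect matching contains each pair with probability $1/(n-1)$. So we can merge the sets in pairs while multiplying $\sum\omega$ by at most $n/(n-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{k\ge1}(1-2^{-k})^{-1}<4$, we obtain
$$\kappa_z=\omega([d])\le4\sum_i\omega(\{i\})=4\sum_i\mathbb E_{y\sim\mathcal Q}\,\eta_z(\pi_i(y)).$$
Now average over $z$, and apply (5) and (7). □

**Proof of Lemma 3.** No split has an empty child. So every threshold on feature $i$ along the path of $y$ is a cut of $\pi_i(y)$.

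If a binary feature is tested on this path, then $H(\pi_i(y))=h(q_e)$. If a continuous feature is tested, let $j$ be the smallest index with $(i,j)\in\mathcal E(\ell)$. Then $H(\pi_i(y))\ge h(2^{-j-1})$, while
$$\sum_{j'\ge j}h(2^{-j'})\le C\,h(2^{-j-1}).$$
Sum over $i$ and apply (7). □

**Proof of Lemma 4.** Let $e$ belong to feature $i$. Write $q=q_e$ and $g=g_z$, and note that $q\le h(q)$. Expectations without a subscript are under $\mathcal P_z$.

In the general setting, every candidate $\pi$ on feature $i$ satisfies
$$\mathbb E\big(\mathbb E[g\mid Y_{-i},\pi]-\mathbb E[g\mid Y_{-i}]\big)^2\le\Gamma_z(\pi).\tag{8}$$
Indeed, the difference on the left is $1-\delta$ times the conditional mean, given $(Y_{-i},\pi)$, of the difference that defines $\Gamma_z(\pi)$. So (8) follows from Jensen's inequality.

*Binary features.* Let $\pi$ be the split on feature $i$, and let $a_z$ be the $\mathcal P_z$-probability of the rarer value, so that $\mathbb E_za_z=q$. Let $\Delta$ be the difference of $g$ between the two values.

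We have $a_z(1-a_z)(\mathbb E|\Delta|)^2\le\Gamma_z(\pi)$. In the general setting this follows from (8). In the monotone setting it is an equality, because $\Delta$ has constant sign. Hence
$$\mathrm{Inf}_z(e)=2a_z(1-a_z)\,\mathbb E|\Delta|\le2\sqrt{a_z\Gamma_z(\pi)}.$$
Cauchy–Schwarz and (5) give the claim.

*Continuous features.* Let $e=(i,j)$. Let $\sigma$ be the candidate that cuts at the quantiles $q$ and $1-q$, and also at $q/2$ and $1-q/2$ if $j<j_{\max}$. Then $H(\sigma)\le4h(q)$.

Call $z$ *typical* if $\eta_z(\sigma)\le\frac1{16}$. By (5) and Markov's inequality, the other components have total weight at most $64\rho h(q)/D$. Their influences are at most 1, so their contribution is within the claimed bound.

Fix a typical $z$. By (4), the set $A_{j+1}$ and each of the two tails forming $A_j$ have $\mathcal P_z$-mass at most $\frac34$. Redrawing $e$ matters only if all higher probes report $*$, which has probability $w=\mathcal P_z(Y_i\notin A_{j+1})\ge\frac14$. Given this event, $Y_i$ is unchanged if both reports of $e$ are $*$. Otherwise, its old and new values are distributed as two independent draws outside $A_{j+1}$, at least one of which lies in $A_j$. Writing $\tilde Y$ for $Y$ with coordinate $i$ redrawn, we obtain
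$$\mathrm{Inf}_z(e)\le\frac2w\,\Theta_z(A_j)\le8\,\Theta_z(A_j),\quad\text{where}\quad\Theta_z(A)=\mathbb E\big[\mathbb I[Y_i\in A]\,|g(Y)-g(\tilde Y)|\big].$$

*Monotone setting.* Let $A$ be one of the two tails, with $\mathcal P_z$-mass $a_z\le\frac34$. Let $\pi$ separate $A$ from the other cells. Fix $Y_{-i}$, and let $m_0$ and $m_1$ be the means of $g$ on and off $A$.

Since $g$ is monotone, pairs with $\tilde Y_i\notin A$ contribute $a_z(1-a_z)|m_1-m_0|$ to $\Theta_z(A)$. Pairs with $\tilde Y_i\in A$ contribute at most $2a_z^2|m_1-m_0|$, by the triangle inequality through $m_1$. The sign of $m_1-m_0$ does not depend on $Y_{-i}$, so $\Gamma_z(\pi)=a_z(1-a_z)(\mathbb E|m_1-m_0|)^2$. Thus
$$\Theta_z(A)\le2a_z\,\mathbb E|m_1-m_0|\le4\sqrt{a_z\Gamma_z(\pi)}.$$
By Cauchy–Schwarz and (5), the right side averages to at most $4h(q)\sqrt\rho/D$. Adding the two tails gives the claim.

*General setting.* Let $\pi^{(j)}$ make each cell of $A_j$ its own part and keep the other cells together. Since $b=\ln M$, we have $H(\pi^{(1)})=b$ and
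$$H(\pi^{(j)})\le h(2q)+2q\ln M\le4b\,h(q).$$
Let $a_z=\mathcal P_z(Y_i\in A_j)$. Then $\mathbb E_za_z=2q$, and $a_z\le4q+2\eta_z(\sigma)$ by (4).

On $A_j$ we have $g=\mathbb E[g\mid Y_{-i},\pi^{(j)}]$. The triangle inequality through $\mathbb E[g\mid Y_{-i}]$, together with (8), gives
$$\Theta_z(A_j)\le\sqrt{a_z\Gamma_z(\pi^{(j)})}+a_z\sqrt{\Gamma_z(\pi^{(1)})}\le\sqrt{a_z\Gamma_z(\pi^{(j)})}+4q\sqrt{\Gamma_z(\pi^{(1)})}+2\eta_z(\sigma).$$
By Cauchy–Schwarz, (5) and $\rho\le1$, each of the three terms averages to at most $C\,h(q)\sqrt\rho/D$. □

## C. Proofs for Theorem 3

### C.1. The Instances

Fix $r$, and let $t=\lfloor(\log_2s)/r\rfloor$. Choose a rational $\gamma>0$ with
$$2\ln(100r)\le t\gamma^2\le3\ln(100r).$$
Take $s$ large enough that $\gamma\le\frac12$ and $t\ge(\ln s)/r$. All asymptotics below are as $K\to\infty$ with $r$ and $s$ fixed.

Given a matrix $v\in\{\pm1\}^{K\times m}$ and labels $y\in\{\pm1\}^K$, let $Z$ be uniform on $[K]$. There are $d=mt+K^2$ features with values $\pm1$, independent given $Z=z$:

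- For each column $a\in[m]$, there are $t$ features with mean $\gamma v_{za}$.
- For each $z'\in[K]$, there is a block of $K$ features with mean $\gamma\,\mathbb I[z=z']$.

Let $f=1$ exactly when some block $z'$ with $y_{z'}=1$ has average above $\gamma/2$. This blackbox is monotone. By Hoeffding's inequality, it equals $\mathbb I[y_Z=1]$ except with probability $Ke^{-K\gamma^2/8}=o(1)$.

**Parity labels.** Suppose that $y$ equals the product of $r$ columns on all but a fraction $\nu$ of the rows. A tree can read the $rt$ features of these columns and multiply the $r$ majority votes. It has $2^{rt}\le s$ leaves, and each vote fails with probability at most $e^{-t\gamma^2/2}\le1/(100r)$. Hence
$$\mathrm{opt}_s\le\nu+0.01+o(1).\tag{9}$$

**Truncation.** Put $\Lambda=\lfloor\ln K/(2\gamma^2)\rfloor$ and
$$k_0=K^{1/(8\gamma^2)}\ge K^{\ln s/(24r\ln(100r))}.$$
We may assume that no path tests a feature twice. A node at depth $\Lambda$ then has mass at most $(3/4)^\Lambda$. Since $\frac12\ln\frac43>\frac18$, cutting a tree with at most $k_0$ leaves at depth $\Lambda$ changes its error by $o(1)$.

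**Lemma 5.** *Fix $v$ with $m=K^{O(1)}$, and draw $y$ uniformly. With probability $1-o(1)$, every tree of depth at most $\Lambda$ has error at least $\frac12-o(1)$.*

*Proof.* For a box $B$ that fixes $|B|\le\Lambda$ features, write $\mathcal P_z(B)=2^{-|B|}w_z(B)$. The vector $w(B)\in\mathbb R^K$ does not depend on $y$. There are at most $(2d+1)^\Lambda=e^{O(\ln^2K)}$ such boxes. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all of them satisfy
$$\Big|\sum_zy_zw_z(B)\Big|\le K^{1/5}\|w(B)\|_2.$$

Each split multiplies $2^{-|B|}w_z(B)^2$, summed over the two children, by at most $1+\gamma^2$. So the leaves of any tree of depth at most $\Lambda$ satisfy
$$\sum_B2^{-|B|}w_z(B)^2\le(1+\gamma^2)^\Lambda\le\sqrt K.$$
They also satisfy $\sum_B2^{-|B|}=1$. By Cauchy–Schwarz, the correlation of the tree's $\pm1$ output with $y_Z$ is at most
$$\frac1K\sum_B2^{-|B|}\Big|\sum_zy_zw_z(B)\Big|\le K^{-4/5}\big(K\sqrt K\big)^{1/2}=K^{-1/20}.$$
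Since $f=\mathbb I[y_Z=1]$ with probability $1-o(1)$, the lemma follows. □

### C.2. Proof of Part (a)

Take $r=2$ and $m=K2^\Lambda$. Then $m=K^{O(1)}$ and $k_0\ge K^{(\ln s)/300}$. Choose distinct columns $a_1,a_2$ uniformly. Draw $y$ and all columns except $a_2$ independently and uniformly, and set $v_{za_2}=y_zv_{za_1}$. By (9), $\mathrm{opt}_s\le0.02$.

Delete the features of column $a_2$, keeping the indices of the others, and run the rule to depth $\Lambda$ on every branch. Given $a_2$, the remaining instance is independent of $a_1$. So this tree uses column $a_1$ with probability at most $2^\Lambda/(m-1)=o(1)$. The same holds with the two columns exchanged.

Suppose that neither event occurs. Deleting a column does not change the scores of the other features. By induction on depth, the first $\Lambda$ levels of the full tree equal those of the tree grown with both columns deleted. In that instance $y$ is independent of $v$, so Lemma 5 applies.

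By truncation, with probability $1-o(1)$, every tree with at most $k_0$ leaves grown by the rule has error at least $\frac12-o(1)$. In particular, some instance has this property. □

### C.3. Proof of Part (b)

Let $r$ be given by Assumption 1 for the exponent $c+2$, and put $\alpha=1/(25r\ln(100r))$. Suppose that the algorithm exists. Fix a large $s$, and assume without loss of generality that $F(s)\ge2$.

Given $m$ labeled points, use the first $K=\lfloor m^{1/F(s)}\rfloor$ of them as the rows of $(v,y)$. Then $d=O(m)$ and $m=K^{O(1)}$. Run the algorithm on this instance. It takes $O(m^{c+1})$ steps, and each query to $f$ costs $O(m)$. Accept if the output has at most $F(s)K^{\alpha\ln s}$ leaves and has error at most $\frac13$ on $\lceil\ln m\rceil$ fresh samples. The total time is $O(m^{c+2})$.

If the labels are noisy parities, then $\nu\le0.06$ with probability $1-o(1)$, so $\mathrm{opt}_s\le0.08$ by (9). We then accept with probability at least $\frac23-o(1)$.

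If the labels are uniform, note that $F(s)K^{\alpha\ln s}\le k_0$ for large $K$. By Lemma 5 and truncation, we accept with probability $o(1)$. This contradicts Assumption 1. □
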